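# Order Sensitivity Is All That Separates Windowed Transformers from Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models learn from demonstrations in their prompts, and their answers often resemble a kernel regression over those demonstrations. Existing theory shows that suitable weights can produce this behavior. We prove that in a broad class of architectures, every choice of weights produces it once the demonstrations are shuffled. Consider a Transformer of any depth and width that encodes $n$ demonstrations with receptive field $w$ and reads the result with a global attention head. If $w=o(n)$, its answer on a shuffled prompt has asymptotically the law of a randomized kernel regression, in which the weight of a demonstration depends on neither its position nor its neighbors. The kernel is selected from $o(n)$ additional demonstrations by one procedure that serves all tasks. The error is polynomially small in $w/n$ and independent of the weights, the input vocabulary and the pre-training distribution. As a consequence, the error of the best kernel reconstruction equals the model's order sensitivity, up to a factor of two and a vanishing term. We also show that the condition $w=o(n)$ is sharp, and that the selection step cannot be removed.

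## 1 Introduction

A pre-trained language model can solve a task after reading solved examples of it, with no change to its parameters (Brown et al., 2020). This ability is called in-context learning (ICL), and much of the theory around it asks which algorithm the model runs.

Han et al. (2025) proposed that the algorithm is kernel regression,

$$
\hat y=\arg\max\frac{\sum_i K(x_{\rm test},x_i)\,\mathbf e(y_i)}{\sum_i K(x_{\rm test},x_i)}, \tag{1}
$$

where $\mathbf e(y)$ is a one-hot vector. They related this formula to Bayesian inference on mixtures of hidden Markov models (HMMs), and found attention heads whose weights recover many of a model's answers.

Two gaps remain. First, the keys and values of a deep model are computed from many demonstrations at once. A head can therefore look like (1) even though its weight on $x_i$ is not a function of $x_i$. Second, real models are sensitive to the order of the demonstrations (Lu et al., 2022), while (1) is not. Han et al. list the second gap as an open challenge.

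This paper asks *when an in-context learner is forced to be a kernel regression, whatever its weights are.* For models whose lower layers have a limited receptive field, we show that the two gaps coincide. Whatever such a model computes beyond kernel regression appears as order sensitivity.

Section 3 defines the models. Section 4 states the main theorem and derives its consequences for order sensitivity and Bayesian prediction. Section 5 gives two lower bounds. All proofs are in Appendix A.

## 2 Related Work

### 2.1 In-Context Learning

One line of work explains ICL as Bayesian inference over latent tasks (Xie et al., 2022). The theorem of Han et al. (2025) belongs to this line. It concerns the ideal Bayesian predictor for an HMM mixture, and its bound contains a term that does not vanish with $n$. Our result concerns the network itself and does not use their theorem.

A second line constructs weights that run a chosen algorithm, such as gradient descent (von Oswald et al., 2023), kernel solvers (Cheng et al., 2024; Yan et al., 2026) or nonparametric regression (Ching et al., 2026). These results establish what a Transformer can do. Ours constrains all weights of an architecture at once.

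### 2.2 Attention and Kernel Regression

A single softmax layer is a kernel smoother by definition, and Collins et al. (2024) analyze which smoother pre-training favors. For deep models the evidence is empirical and mixed. Bakalova et al. (2025) find that demonstrations are contextualized before being aggregated, and Wang et al. (2026) study how their contributions add up. Chaudhry and Gadkari (2026) report weak agreement between a trained Transformer and a dot-product kernel. We know of no earlier theorem that reduces arbitrary deep contextual encoders to kernel regression.

### 2.3 Symmetric Functions and Additive Approximation

Order-free functions can be written as functions of a sum (Zaheer et al., 2017). In general this requires a new readout and, for continuous representations, a dimension that grows with $n$ (Wagstaff et al., 2019). We keep the model's own readout and dimension. Gilboa and Schmeidler (2003) characterize similarity-weighted voting by exact axioms on merged data sets. We assume no such axioms.

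Our closest mathematical precedent is the approximation of U-statistics by sums (Hoeffding, 1948), including its use for subsampled forests (Wager and Athey, 2018). That theory works on the scale of the variance. Attention weights can have arbitrarily heavy tails, so the variance may say nothing about the answer.

The proof borrows several classical ideas:

- Bernstein's blocking and the Lévy–Khintchine split into small and large jumps;
- Lindeberg replacement (Mossel et al., 2010; Chatterjee, 2006);
- noise stability of threshold functions (Peres, 2004; Blais et al., 2010);
- Esseen's (1968) concentration inequality;
- one-step estimation with sample splitting (Bickel, 1982).

## 3 Formulation

### 3.1 Preliminaries: Prompts and Tasks

A demonstration is a pair $(x,y)$ from a finite set $\mathcal Z$, whose size plays no role. A *task* is any distribution $\mu$ on $\mathcal Z$. A prompt $z=(z_1,\dots,z_n)$ consists of independent draws from $\mu$. We fix the test input and omit it from the notation. Every object below may depend on it.

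A model $g$ maps a prompt to one of $m\ge2$ answers, which we identify with one-hot vectors. Let $z_\pi$ be a uniformly random reordering of $z$. Define

$$
\bar g(z)=\mathbb E_\pi\, g(z_\pi),\qquad \mathrm{OS}(g)=\mathbb P\big(g(z)\ne g(z_\pi)\big).
$$

Thus $\bar g(z)$ is the law of the answer after shuffling, and $\mathrm{OS}(g)$ is the *order sensitivity* of the model.

### 3.2 Assumptions

**Assumption 1 (Windowed Encoding).** There is a set $E$ of at most $w$ positions such that

$$
g(z)=h\Big(\sum_{i=1}^n\Psi_i(z_{i-w+1},\dots,z_i;\ z_E)\Big),
$$

where the $\Psi_i$ are arbitrary functions into $\mathbb R^d$. Windows are truncated at position 1.

**Assumption 2 (Readout).** The answer $h(s)$ is determined by the signs, in $\{-,0,+\}$, of $D\ge m$ linear forms $\ell_1(s),\dots,\ell_D(s)$.

**Remark.** Take any stack of sliding-window layers, with any MLPs, attention sinks and positional encodings, on demonstrations padded to equal length. Let the last token, with state $q$, attend to all tokens with unnormalized weights $\omega_j>0$ and values $V_j$. With unembedding matrix $U$, the answer is

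$$
\arg\max U\Big(q+\frac{\sum_j\omega_jV_j}{\sum_j\omega_j}\Big)=\arg\max\sum_j\omega_j\,U(q+V_j).
$$

Both assumptions hold with $D=m^2$. The set $E$ holds the sinks and the demonstrations visible to the test input through the windowed layers. Depth, width and the size of the weights are unrestricted.

**Remark.** The last token may also read through several global heads and layers with arbitrary MLPs, provided its state and the head outputs are rounded to finite grids. Each rounding decision is the sign of a sum $\sum_j\omega_j(V_j-\text{threshold})$, and we list one such sum for each layer, state, head, coordinate and threshold. Then $D$ is very large, but it does not depend on $n$.

### 3.3 Kernel Regression

A *kernel regression with readout $h$* consists of a bias $c\in\mathbb R^d$ and a rule $v$ that assigns a possibly random vector in $\mathbb R^d$ to a single demonstration. Its answer is

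$$
\hat y=h\Big(c+\sum_{i=1}^n v(z_i)\Big), \tag{2}
$$

where the $n$ calls to $v$ use independent coins.

For $h=\arg\max$ this is a Nadaraya–Watson estimator. Subtract from each vector its smallest coordinate, and write $v(z_i)=K_i\tilde y_i$ and $c=K_0\tilde y_0$, where $K_i\ge0$ and $\tilde y_i$ is a probability vector. Then

$$
\hat y=\arg\max\frac{K_0\tilde y_0+\sum_iK_i\tilde y_i}{K_0+\sum_iK_i},
$$

and $(K_i,\tilde y_i)$ is computed from the test input and $z_i$ alone. For two labels $\pm1$, the rule is $\operatorname{sign}(c+\sum_iy_iK_i)$ with a signed kernel.

A *pilot* is an additional sample from the task, independent of the prompt. We use it only to select $(c,v)$.

## 4 Theoretical Analysis

### 4.1 Windowed Models Are Kernel Regressions

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $g$ satisfy Assumptions 1 and 2, let $0<\epsilon\le1/2$, and suppose that*

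$$
n\ge(D/\epsilon)^C\,w .
$$

*Then there is a randomized procedure, depending only on the model and on $\epsilon$, that turns a pilot of at most $\epsilon n$ demonstrations into a kernel regression (2) with the same readout $h$, such that for every task $\mu$,*

$$
\mathbb E_{z\sim\mu^n}\ \tfrac12\big\|\bar g(z)-\bar y(z)\big\|_1\le\epsilon. \tag{3}
$$

*Here $\bar y(z)$ is the law of $\hat y$ given the prompt $z$.*

The comparison in (3) is made prompt by prompt. The kernel regression therefore reproduces how the answer depends on the demonstrations that happened to be drawn. No margin is assumed, so the answer may turn on a fluctuation of order $n^{-1/2}$ or on a single nearest neighbor.

The proof gives the kernel explicitly. Cut the prompt into chunks, and consider what a chunk contributes to the score.

- An ordinary demonstration receives its *average influence* on a chunk filled with pilot demonstrations.
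- A *salient* demonstration is one that can cause a large contribution by itself. It also receives the contribution it produces at one random position, among random pilot neighbors. A typical prompt has only $\mathrm{poly}(D/\epsilon)$ salient demonstrations.
- Everything else becomes noise that is independent of the prompt, and is placed in the bias.

### 4.2 Insights Provided by the Theorem

In this subsection, the task and the test input are drawn from an arbitrary joint distribution, and $\hat y$ is the predictor of Theorem 1. Call a random answer $T$ *order-free* if its law, given the task, the test input and the prompt, is unchanged by reordering the prompt.

**Order sensitivity.** The obstacle noted by Han et al. is the only one.

**Corollary 2.** *Every order-free $T$ satisfies $\mathbb P(g(z)\ne T)\ge\mathrm{OS}(g)/2$, whereas*

$$
\big|\mathbb P(g(z)\ne\hat y)-\mathrm{OS}(g)\big|\le\epsilon .
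$$

*Moreover, fix a task and a test input, and let $\rho$ be the probability that the prompt repeats a demonstration. Then some deterministic pair $(c,v)$ disagrees with $g$ with probability at most $\mathrm{OS}(g)+\epsilon+\rho$.*

Order sensitivity can be measured by running the model twice on each prompt. It therefore tells us how well a kernel explanation can do, without our having to find the kernel.

**Accuracy and Bayesian inference.** The kernel regression performs as well as the model on every order-free target.

**Corollary 3.** *Let $T$ be order-free. Suppose that, given the task, the test input and the prompt, it is independent of the pilot and the coins. Then*

$$
\big|\mathbb P(g(z)=T)-\mathbb P(\hat y=T)\big|\le\epsilon .
$$

One choice of $T$ is the true test label. Another is the Bayesian answer under any pre-training distribution that generates demonstrations independently given the task. This includes HMM mixtures whose delimiter returns the chain to the start state of its task. So *if a windowed model can imitate Bayesian inference, then so can kernel regression with a pilot.* The tasks need not be finite in number or distinguishable.

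**What contextualization is for.** Pan et al. (2023) distinguish recognizing a task from learning it. Theorem 1 gives a precise version of this division. Interactions among demonstrations are needed only to select a kernel, and $o(n)$ demonstrations suffice for that. The pilot need not reveal the answer. For example, if the labels have an unknown bias of order $\pm n^{-1/2}$, the pilot says almost nothing about its sign, and the regression does the learning.

## 5 Tightness Analysis

Both results below use two answers and the $\arg\max$ readout.

### 5.1 Can the Window Be a Constant Fraction of the Prompt?

**Proposition 4.** *For $2\le w\le n$, there are a model with window $w$ and a task for which the left side of (3) is at least $(w-1)/(6n)$, even if the procedure knows the task.*

Hence the worst-case error tends to zero if and only if $w/n\to0$.

### 5.2 Can One Kernel Serve All Tasks?

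**Proposition 5.** *There is a model with window $2$ and zero order sensitivity such that every procedure without a pilot has error at least $1/4-2^{-n}$ in (3) on one of three fixed tasks.*

The hypothesis of a single task-independent kernel is thus false for these models. By Theorem 1, a pilot of size $o(n)$ repairs it.

## 6 Conclusions and Future Work

For windowed Transformers, kernel regression follows from the architecture and from insensitivity to order. No assumption on training is needed. Natural next questions are the optimal power of $w/n$, the smallest sufficient pilot, and an extension to sparse attention patterns that cannot be cut into chunks.

## 7 Limitations

The theorem does not cover dense attention in the lower layers, as in the GPT-J model studied by Han et al. By Proposition 4, it is false in that generality. Our exponent $C$ is large, so the bound is not numerically useful at present context lengths, and we do not claim that the selection procedure is efficient. The estimator (2) is broader than (1): it has a bias, its weights may be random and may depend on the label, and a demonstration may vote for a label other than its own. We report no experiments.

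## A Proofs

Sections A.1–A.8 prove Theorem 1. We first make the model a sum over independent chunks, then smooth its readout, and then make the chunks identically distributed. Finally we replace each chunk by an additive function that can be built from the pilot.

### A.1 Conventions

After projecting the score, we may assume that the forms $\ell_\alpha$ have no common kernel. Let $1/\eta=\lceil C_1(D/\epsilon)^2\rceil$ for a large absolute constant $C_1$. In particular $D\le1/\eta$. Set

$$
k=\eta^{-7},\quad L=\eta^{-11},\quad M=\eta^{-26},\quad A=\eta^{-28},\quad\theta=\eta^{57}.
$$

The letter $C$ denotes absolute constants. The notation $O_*(\cdot)$ hides a fixed power of $1/\eta$ that does not depend on the next parameter, $r$. Take $r=\eta^{-C_2}$, with an integer $C_2$ so large that every term $O_*(r^{-1/4})$ below is at most $\eta$. Put $t=\eta r$ and $b=\lfloor n/r\rfloor$. With a large enough exponent in the theorem we have $n\ge r^2w$, and hence $b\ge rw$.

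A *row* is a list of $b$ previously unused pilot demonstrations. A *table* is an array of such rows. For now we treat the pilot as unlimited. We count the rows in A.8.

We use the orthogonal Hoeffding decomposition $f=\sum_Uf_U$, in which $f_U$ depends on the coordinates in $U$ and has mean zero in each of them. Write $\Pi f=\sum_{|U|=1}f_U$ and $\|f\|_2^2=\mathbb E\|f\|^2$. A randomized function is averaged over its coins before it is decomposed.

A *test function* is a symmetric $G:\mathcal Z^n\to\mathbb R^m$ with $\|G\|_2\le1$ and $G_U=0$ for $|U|>k$. By symmetry, $\|G_U\|_2$ depends only on $|U|$. Hence for every set $P$ of positions,

$$
\sum_{|U\cap P|\ge1}\|G_U\|_2^2\le\frac{k|P|}n,\qquad \sum_{|U\cap P|\ge2}\|G_U\|_2^2\le\Big(\frac{k|P|}n\Big)^2. \tag{4}
$$

To *freeze* $P$ in a function $f$ is to replace its arguments $z_P$ by unused pilot demonstrations. On average over the pilot, this turns $\mathbb E\langle G,f\rangle$ into $\mathbb E\langle\mathbb E[G\mid z_{P^c}],f\rangle$. If $\|f\|\le1$, the change is at most $\sqrt{k|P|/n}$ by (4).

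For independent centered Hilbert-valued variables $\xi_i$, expanding the fourth power gives

$$
\mathbb E\Big\|\sum_i\xi_i\Big\|^4\le3\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^2+\sum_i\mathbb E\|\xi_i\|^4. \tag{5}
$$

### A.2 Cutting the Prompt into Chunks

Let $B_j=\{(j-1)b+1,\dots,jb\}$ for $j\le r$. Let $H$ consist of $E$, the last $w$ positions of every chunk, and the fewer than $r$ positions after $rb$. Then $|H|\le3b$. A window ending in $B_j$ lies in $B_j\cup H$, and one ending after $rb$ lies in $H$. So the score of the model has the form

$$
S(z)=\sum_{j=1}^rW_j(z_{B_j\setminus H},z_H). \tag{6}
$$

The score in (2) also has this form, once the pilot and all coins are fixed.

**Lemma 6.** *Let $S$ have the form (6). Let $F$ be symmetric with $\|F\|_2\le1$, and put $G=\sum_{|U|\le k}F_U$. Then $|\mathbb E\langle F-G,h(S)\rangle|\le C\eta$.*

*Proof.* Put $N=\eta^{-6}$. Let $\mathsf T$ be the averaging operator that resamples each block $B_j\setminus H$ independently with probability $1/N$.

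We first follow Peres's argument. Fix $z_H$, draw two copies of every block, and assign the blocks independently and uniformly to $N$ groups. For $x\in\{0,1\}^N$, let group $l$ use copy $x_l$. Then $\ell_\alpha(S)$ is affine in $x$. The indicators of $\ell_\alpha(S)>0$ and $\ell_\alpha(S)<0$ are therefore unate, and each has total influence at most $\sqrt N$. Flipping a random bit of a uniform $x$ realizes the resampling. So the answer changes with probability at most $2D/\sqrt N\le2\eta^2$, which gives $\|h(S)-\mathsf Th(S)\|_2\le2\eta$.

Next, $\mathsf T$ multiplies $F_U$ by $(1-1/N)^{\nu(U)}$, where $\nu(U)$ is the number of blocks that $U$ meets. A uniformly random set of any given size above $k$ contains a uniformly random $k$-set. It therefore has $\nu(U)\ge k$, except with probability $(3k+k^2)/r$. By symmetry of $F$,

$$
\|\mathsf T(F-G)\|_2^2\le e^{-2k/N}+O_*(1/r)\le C\eta^2 .
$$

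Since $\mathsf T$ is self-adjoint, the two bounds prove the lemma. ∎

The procedure begins by freezing $H$ in the model. This gives a score

$$
S^1=\sum_jW_j(z_{B_j})
$$

with independent summands. It changes $\mathbb E\langle G,h(S)\rangle$ by $O_*(r^{-1/2})$. We condition on the frozen values.

### A.3 Choosing a Scale and Smoothing the Readout

Use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. For independent rows $p,p'$ and $\sigma\ge0$, put

$$
Q_\alpha(\sigma)=\mathbb E\sum_j\min\Big(1,\frac{\ell_\alpha(W_j(p)-W_j(p'))^2}{\sigma^2}\Big).
$$

Let $\hat Q_\alpha$ be the corresponding average over $t$ pairs of rows. Both functions are continuous and nonincreasing, and tend to zero. Also $\operatorname{Var}\hat Q_\alpha(\sigma)\le Q_\alpha(\sigma)/\eta$, because the sum over $j$ lies in $[0,r]$. The procedure sets

$$
\sigma_\alpha=\min\{\sigma\ge0:\hat Q_\alpha(\sigma)\le M\}.
$$

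Apply Chebyshev's inequality at a point where $Q_\alpha=2M$, if there is one, and at the first point where $Q_\alpha\le M/2$. By monotonicity, except with probability $4D/(\eta M)\le\eta$, every $\alpha$ satisfies

$$
Q_\alpha(\sigma_\alpha)\le2M,\qquad\text{and}\qquad\sigma_\alpha=0\ \text{ or }\ Q_\alpha(\sigma_\alpha)\ge M/2. \tag{7}
$$

Condition on scales that satisfy (7). Define

$$
|s|^2=\sum_\alpha\frac{\ell_\alpha(s)^2}{\sigma_\alpha^2},\qquad\mathcal V=\{s:|s|<\infty\}.
$$

Then $|\cdot|$ is a Euclidean norm on the subspace $\mathcal V$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $[-\frac12,\frac12]$ and $1$ outside $[-1,1]$. Put

$$
\psi(s)=\prod_{\alpha:\,\sigma_\alpha>0}\varphi\Big(\frac{\ell_\alpha(s)}{L\sigma_\alpha}\Big),\qquad\Phi(s)=\psi(s)h(s).
$$

Forms with $\sigma_\alpha=0$ are constant along $\mathcal V$, and $\psi$ vanishes near the zero sets of the other forms. So $\Phi$ is smooth along $\mathcal V$. For $1\le l\le4$, its $l$-th derivative along $\mathcal V$ satisfies

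$$
\|\nabla^l\Phi\|\le C(\sqrt D/L)^l\le C\eta^{10l}. \tag{8}
$$

We use the following inequality of Esseen (1968). If $\xi_j$ are independent real variables with independent copies $\xi_j'$, and $\sigma>0$, then

$$
\sup_x\mathbb P\Big(\sum_j\xi_j\in[x,x+\sigma]\Big)\le C\Big(\sum_j\mathbb E\min\big(1,(\xi_j-\xi_j')^2/\sigma^2\big)\Big)^{-1/2}.
$$

Together with (7), it yields

$$
\mathbb E[1-\psi(S^1)]\le CDL/\sqrt M\le C\eta. \tag{9}
$$

From now on, the *cost* of changing a score $S$ is the largest resulting change in $\mathbb E\langle G,\Phi(S)\rangle$ over test functions $G$. Two bounds will be used repeatedly.

- A change on an event of probability $\delta$ costs at most $2\sqrt\delta$. It costs at most $2\delta$ if the event is independent of the prompt.
- Adding a $\mathcal V$-valued term $\xi$ costs at most $C(\mathbb E|\xi|^2)^{1/2}$.

We will pass from $S^1$ to a kernel regression at total cost $C\eta$. By the first bound, we may discard pilot events of probability $C\eta$ along the way.

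### A.4 Removing the Dependence on Position

Write $[s]=s\,1_{|s|\le1}$. For the current chunk functions, put

$$
a_j=\mathbb E\min(1,|W_j|^2),\qquad\tau_j=\mathbb E\,[W_j].
$$

Thus $\tau_j$ is the truncated mean, and $|\tau_j|^2\le a_j$. Every constant that we remove from a chunk function is added to a bias $c_0$.

**Centering.** Take one row $p$ and subtract $W_j(p)$ from each $W_j$. By (7), $\mathbb E_p\sum_ja_j\le2DM\le2\eta A$. So we may assume that $\sum_ja_j\le A$.

Next, compute empirical versions $\hat a_j$ and $\hat\tau_j$ from $t$ rows. We have $\mathbb E|\hat\tau_j-\tau_j|^2\le a_j/t$. By Hoeffding's and Markov's inequalities, we may assume that

$$
\max_j|\hat a_j-a_j|\le r^{-1/4},\qquad\sum_j|\hat\tau_j-\tau_j|^2=O_*(1/r).
$$

At most $Ar^{1/4}$ chunks have $\hat a_j>2r^{-1/4}$. Freeze these chunks, at cost $O_*(r^{-3/8})$, and move their values into $c_0$. Their functions are now zero.

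From every other $W_j$ subtract $\hat\tau_j$. For these chunks, $a_j\le3r^{-1/4}$ and $|\hat\tau_j|^2\le\hat a_j\le2r^{-1/4}$. The new value of $a_j$ is at most $2a_j+2|\hat\tau_j|^2$. The vectors $[W_j-\hat\tau_j]$ and $[W_j]-\hat\tau_j$ agree when $|W_j|\le\frac12$, and otherwise differ by at most $3$. So the new truncated mean has norm at most $|\tau_j-\hat\tau_j|+12a_j$. After these changes,

$$
\sum_ja_j\le8A,\qquad\sum_j(|\tau_j|^2+a_j^2)=O_*(r^{-1/4}). \tag{10}
$$

**Resampling the chunk functions.** Let $W$ be the randomized function that, at each call, picks a uniform $u\in\{1,\dots,r\}$, permutes its $b$ arguments uniformly, and applies $W_u$. Then

$$
a:=\mathbb E\min(1,|W|^2)\le8A/r .
$$

**Lemma 7.** *Replacing $c_0+\sum_jW_j(z_{B_j})$ by $S^2=c_0+\sum_jW(z_{B_j})$ costs $O_*(r^{-1/4})$.*

*Proof.* Fix a test function $G$, put $W_0=0$, and define

$$
\Gamma(u_1,\dots,u_r)=\mathbb E\Big\langle G,\Phi\Big(c_0+\sum_jW_{u_j}(z_{B_j})\Big)\Big\rangle .
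$$

Since $G$ is symmetric, $\Gamma$ is symmetric, and permuting arguments within a chunk has no effect. Fix all but two arguments of $\Gamma$, and put

$$
\Delta(u,u')=\Gamma(u,u')-\Gamma(u,0)-\Gamma(0,u')+\Gamma(0,0).
$$

We claim that

$$
|\Delta(u,u')|\le C\beta_u\beta_{u'},\qquad\text{where }\beta_u=|\tau_u|+a_u+\sqrt{a_uk/r}. \tag{11}
$$

Suppose that $\chi(0)=0$, and that $\chi$ and its first two derivatives along $\mathcal V$ are bounded by $K$. Taylor's formula gives

$$
\|\chi(s)\|\le K\min(1,|s|),\qquad\|\mathbb E\chi(W_u)\|\le K(|\tau_u|+a_u). \tag{12}
$$

Let $S_0$ be the rest of the score. By (8), we can apply (12) successively in the two variables of

$$
\Phi(S_0+s+s')-\Phi(S_0+s)-\Phi(S_0+s')+\Phi(S_0).
$$

Split $G$ into four parts, according to which of the two chunks $U$ meets. By (4), their norms are at most $1$, $\sqrt{k/r}$, $\sqrt{k/r}$ and $2k/r$. For each part, integrate out the chunks on which it does not depend, using the second bound in (12). For the remaining chunks, use the first bound and Cauchy–Schwarz. This proves (11).

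Now let $\pi$ be a uniform permutation of $\{1,\dots,r\}$, and let $I_1,\dots,I_r$ be independent uniform indices. Put

$$
\Gamma_l=\mathbb E\,\Gamma(\pi_1,\dots,\pi_l,I_{l+1},\dots,I_r).
$$

The index $I_l$ repeats one of $\pi_1,\dots,\pi_{l-1}$ with probability $(l-1)/r$. Otherwise it is distributed as $\pi_l$. For $l\ge2$, the pair $(u,u')=(\pi_{l-1},\pi_l)$ is exchangeable given the other arguments. Hence

$$
\begin{aligned}
\Gamma_{l-1}-\Gamma_l&=\frac{l-1}r\,\mathbb E[\Gamma(u,u)-\Gamma(u,u')]\\
&=\frac{l-1}{2r}\,\mathbb E[\Delta(u,u)+\Delta(u',u')-2\Delta(u,u')].
\end{aligned}
$$

Also $\Gamma_0=\Gamma_1$. Summing over $l$ and using (11) gives $|\Gamma_0-\Gamma_r|\le C\sum_u\beta_u^2$, which is $O_*(r^{-1/4})$ by (10). ∎

### A.5 Estimating Influences and Finding Salient Demonstrations

Let $f$ be a symmetric function from $\mathcal Z^b$ to a Euclidean space. For $\zeta\in\mathcal Z$, define

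$$
\lambda_f(\zeta)=\mathbb E[f\mid z_1=\zeta]-(1-1/b)\,\mathbb Ef .
$$

Then $\sum_{i\le b}\lambda_f(z_i)=\mathbb Ef+\Pi f$ is the additive projection of $f$.

Given a table, let $\hat{\mathbb E}$ denote expectation when each coordinate is drawn independently and uniformly from its own column. Let $z^{i\to\zeta}$ be $z$ with coordinate $i$ set to $\zeta$. Define

$$
\hat\lambda_f(\zeta)=\frac1b\sum_{i\le b}\hat{\mathbb E}f(z^{i\to\zeta})-(1-1/b)\,\hat{\mathbb E}f .
$$

**Lemma 8.** *Suppose the table has $s\ge4$ rows. Then $\hat{\mathbb E}f$ is unbiased, with variance at most $\|\Pi f\|_2^2/s+\|f\|_2^2/s^2$. For further independent draws $\zeta_1,\dots,\zeta_N$ from $\mu$,*

$$
\mathbb E\Big|\sum_{i\le N}(\hat\lambda_f-\lambda_f)(\zeta_i)\Big|^2\le\Big(\frac{N^2}{b^2s^2}+\frac{2N}{bs}\Big)\|f\|_2^2 .
$$

*Proof.* The variables $\hat{\mathbb E}f_U$ are orthogonal, with second moments $s^{-|U|}\|f_U\|_2^2$. This gives the first claim.

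The component $f_U$ contributes

$$
\frac1b\Big((1-|U|)\,\hat{\mathbb E}f_U+\sum_{i\in U}\hat{\mathbb E}f_U(z^{i\to\zeta})\Big)
$$

to $\hat\lambda_f(\zeta)$. The components with $|U|\le1$ add up to exactly $\lambda_f(\zeta)$. Therefore $\hat\lambda_f-\lambda_f=(\xi_0+\sum_{i\le b}\xi_i)/b$, where

$$
\xi_0=\sum_{|U|\ge2}(1-|U|)\,\hat{\mathbb E}f_U,\qquad\xi_i(\zeta)=\sum_{U\ni i,\ |U|\ge2}\hat{\mathbb E}f_U(z^{i\to\zeta}).
$$

For every table, each $\xi_i$ with $i\ge1$ has mean zero under $\mu$. Orthogonality and $s\ge4$ give

$$
\mathbb E|\xi_0|^2=\sum_{|U|\ge2}\frac{(|U|-1)^2}{s^{|U|}}\|f_U\|_2^2\le\frac{\|f\|_2^2}{s^2},\qquad
\sum_{i\le b}\mathbb E|\xi_i|^2=\sum_{|U|\ge2}\frac{|U|}{s^{|U|-1}}\|f_U\|_2^2\le\frac{2\|f\|_2^2}s .
$$

The second claim follows from the independence of the $\zeta_i$ and the inequality $|\sum_i\xi_i|^2\le b\sum_i|\xi_i|^2$. ∎

Apply this with a table of $t$ rows and $f=1_{|W|>1}$, for which $\mathbb Ef\le a\le\theta$. The procedure declares

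$$
\mathcal A=\{\zeta:\hat\lambda_f(\zeta)>\theta\}
$$

to be the set of *salient* demonstrations. For the analysis only, let

$$
\mathcal A_*=\{\zeta:\mathbb P(|W|>1\mid z_1=\zeta)>3\theta\}.
$$

On $\mathcal A_*\setminus\mathcal A$ we have $|\hat\lambda_f-\lambda_f|>\theta$. Also $b\,\mathbb E\lambda_f^2\le a$. By Lemma 8 with $N=1$ and Markov's inequality, we may assume that

$$
b\,\mu(\mathcal A)=O_*(1/r),\qquad b\,\mu(\mathcal A_*\setminus\mathcal A)=O_*(1/r^2). \tag{13}
$$

Split $W=X+J+Y$ into three terms, at most one of which is nonzero:

- $Y=W$ if the chunk contains a salient demonstration;
- $X=W$ if it contains none and $|W|\le1$;
- $J=W$ if it contains none and $|W|>1$.

The next lemma says that individual demonstrations have little effect on $J$.

**Lemma 9.** *If a Hilbert-valued function $\phi$ of the chunk and its coins satisfies $\|\phi\|\le1_{J\ne0}$, then $\|\Pi\phi\|_2^2\le C\eta^{10}/r$.*

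*Proof.* Let $\phi'$ equal $\phi$ on chunks with no member of $\mathcal A_*$, and zero on other chunks. By (13), $\|\phi-\phi'\|_2^2=O_*(r^{-2})$. Every summand of $\Pi\phi'$ has norm at most $3\theta+a\le4\theta$. Put $x=\|\Pi\phi'\|_2^2$. Hölder's inequality and (5) give

$$
x=\mathbb E\langle\phi',\Pi\phi'\rangle\le a^{3/4}(3x^2+16\theta^2x)^{1/4}.
$$

Hence $x\le C(a^{3/2}+\theta^{2/3}a)$. Finally, $a^{3/2}=O_*(r^{-3/2})$ and $\theta^{2/3}a\le8\eta^{10}/r$. ∎

### A.6 The Kernel

Let $\lambda=\lambda_X$, and compute $\hat\lambda=\hat\lambda_X$ from a table of $t$ rows. Both take values in $\mathcal V$. The weight rule is

$$
v(\zeta)=\hat\lambda(\zeta)+1_{\zeta\in\mathcal A}\,W(\zeta,p_2,\dots,p_b),
$$

where at each call $p$ is a uniformly chosen row of a second table of $t$ rows.

The bias is $c=c_0+\sum_{j\le r}(\hat R_j+\hat J_j)$. Its terms are generated with independent coins, as follows. Put $\gamma=1/(\theta r)$.

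- With probability $\eta$, take a new row $p$ and set $\hat R_j=\eta^{-1/2}\big(X(p)-\sum_i\hat\lambda(p_i)\big)$. Otherwise set $\hat R_j=0$.
- With probability $\gamma$, take a new table of $\theta t$ rows and compute $\hat q=\hat{\mathbb P}(J\ne0)$. Then, with probability $\min(1,\hat q/\gamma)$, draw $\hat J_j$ from the law of $J$ under $\hat{\mathbb P}(\cdot\mid J\ne0)$. In all other cases set $\hat J_j=0$.

This completes the procedure, which has used only the model and the pilot. Write $\hat S=c+\sum_iv(z_i)$. For the analysis, we make four changes to $\hat S$.

1. *Replace $\hat\lambda$ by $\lambda$ everywhere.* Since $\|X\|_2^2\le a$, Lemma 8 shows that the change has second moment $O_*(1/r)$. The cost is $O_*(r^{-1/2})$.

2. *Give each salient demonstration in the prompt its own new row.* The two versions can be coupled to agree unless two salient demonstrations choose the same row. This has probability at most $(n\mu(\mathcal A))^2/t=O_*(1/r)$. The cost is $O_*(r^{-1/2})$.

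3. *Delete the weights at positions after $rb$.* There are at most $b$ of them. Their $\lambda$-terms sum to a vector with second moment at most $a$, and one of them is salient with probability $O_*(1/r)$. The cost is $O_*(r^{-1/2})$.

4. *Replace each $\hat J_j$ by an independent copy of $J$.* For $s\ne0$, unbiasedness gives
$$
\mathbb P(\hat J_j=s)=\mathbb E\big[\min(1,\gamma/\hat q)\,\hat{\mathbb P}(J=s)\big]\le\mathbb P(J=s).
$$
So the total variation distance between the two laws is $\mathbb E(\hat q-\gamma)_+\le\mathbb E\hat q^2/\gamma$. By Lemmas 8 and 9, the sum of these distances over $j$ is at most
$$
\theta r^2\Big(a^2+\frac{C\eta^{10}}{r\theta t}+\frac a{(\theta t)^2}\Big)\le64\,\theta A^2+C\eta^9+O_*(1/r)\le C\eta .
$$
The coupling is independent of the prompt, so the cost is $C\eta$.

The result is $S^3=c_0+\sum_jW'(z_{B_j})$, with independent randomness in each chunk. Here $W'=X'+J'+Y'$, where

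$$
X'=\sum_i\lambda(z_i)+R,\qquad Y'=\sum_i1_{z_i\in\mathcal A}\,W(z_i,p^{(i)}_2,\dots,p^{(i)}_b),
$$

and the sums run over the chunk. The variable $J'$ has the law of $J$, and $R$ is defined as $\hat R_j$ with $\lambda$ in place of $\hat\lambda$. The variables $R$, $J'$ and $p^{(i)}$ are independent of each other and of the prompt.

### A.7 Replacing One Chunk

**Lemma 10.** *Suppose every chunk uses either $W$ or $W'$. Changing one chunk from $W$ to $W'$ costs at most $C\eta/r+O_*(r^{-3/2})$.*

*Proof.* Call the chunk $B$, and let $S_0$ be the rest of the score. Put $\chi(s)=\Phi(S_0+s)-\Phi(S_0)$. We view $\chi(s)$ and $G(z_B,\cdot)$ as elements of the Hilbert space of square-integrable functions of all randomness outside $B$.

Write $G=G_0+G_1+G_2$, according to whether $|U\cap B|$ is $0$, $1$ or larger. Then $G_0$ is a constant of norm at most $1$, and $G_1=\sum_{i\in B}G_{1,i}(z_i)$ has independent centered summands. By (4),

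$$
\|G_1\|_2\le\sqrt{k/r},\qquad\|G_2\|_2\le k/r .
$$

Both $\|\chi(W)\|_2$ and $\|\chi(W')\|_2$ are $O_*(r^{-1/2})$, so $G_2$ contributes $O_*(r^{-3/2})$. It remains to compare $\mathcal P(W)$ with $\mathcal P(W')$, where

$$
\mathcal P(\xi)=\mathbb E\langle G_0+G_1,\chi(\xi)\rangle .
$$

Call an error in $\chi$ *negligible* if its norm has first moment $O_*(r^{-3/2})$ and second moment $O_*(r^{-2})$. Such an error changes $\mathcal P$ by $O_*(r^{-3/2})$. Let $\nu$ be the number of salient demonstrations in $B$.

*Splitting into three parts.* We have $\chi(W)=\chi(X)+\chi(J)+\chi(Y)$ exactly. For $W'$, the same identity holds with an error of norm at most

$$
C\,|X'|\,(1_{J'\ne0}+1_{\nu\ge1})+C\,1_{J'\ne0}1_{\nu\ge1}.
$$

For salient $\zeta$ we have $\lambda(\zeta)=-(1-1/b)\mathbb EX$, whose norm is at most $\sqrt a$. Hence $X'$ has second moment at most $Ca$ even conditionally on $z_i=\zeta$. Also, $J'$ is independent of $(X',\nu)$ and is nonzero with probability at most $a$. By (13), the error is negligible.

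*Salient part.* We have $\mathbb E\,\nu(\nu-1)=O_*(r^{-2})$. So, up to negligible errors of norm at most $C\nu1_{\nu\ge2}$,

$$
\chi(Y)=\sum_i1_{z_i\in\mathcal A}\,\chi(W(z_B)),\qquad\chi(Y')=\sum_i1_{z_i\in\mathcal A}\,\chi\big(W(z_i,p^{(i)}_2,\dots,p^{(i)}_b)\big).
$$

The two $i$-th summands have the same joint law with $z_i$, so they pair equally with $G_0+G_{1,i}(z_i)$. The remainder $G_1-G_{1,i}(z_i)$ is independent of $z_i$, so it contributes at most $2\mu(\mathcal A)\sqrt{k/r}$ to either summand. Summing over $i$ gives

$$
|\mathcal P(Y)-\mathcal P(Y')|=O_*(r^{-3/2}).
$$

*Large part.* The variables $J$ and $J'$ have the same law, and $J'$ is independent of $z_B$. By Lemma 9 applied to $\chi(J)/2$,

$$
|\mathcal P(J)-\mathcal P(J')|=|\mathbb E\langle G_1,\Pi\chi(J)\rangle|\le C\sqrt{k/r}\,\sqrt{\eta^{10}/r}\le C\eta/r .
$$

*Small part.* Put $\Lambda=\sum_i\lambda(z_i)$. The residual $X-\Lambda$ is orthogonal to all additive functions. The variable $R$ is centered, is independent of $z_B$, and has the covariance of $X-\Lambda$. So $X$ and $X'$ have the same mean, the same second moments and the same additive projection.

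By (5), $\mathbb E|\Lambda|^4\le Ca$. Therefore both $X$ and $X'$ have second absolute moment at most $a$, fourth absolute moment at most $Ca/\eta$, and third absolute moment at most $Ca/\sqrt\eta$.

Expand $\chi$ at zero, to second order against $G_0$ and to first order against $G_1$. The polynomial terms agree for $X$ and $X'$. By (8), the remainders give

$$
|\mathcal P(X)-\mathcal P(X')|\le C\eta^{30}\frac a{\sqrt\eta}+C\eta^{20}\sqrt{\frac kr}\sqrt{\frac a\eta}\le\frac{C(\eta^{3/2}+\eta^2)}r .
$$

Adding the three parts proves the lemma. ∎

### A.8 Completing the Proof of Theorem 1

Applying Lemma 10 to the $r$ chunks in turn takes $S^2$ to $S^3$ at cost $C\eta$. Combine this with A.4–A.6. For every choice of frozen values on $H$ and of scales satisfying (7), and for every test function $G$,

$$
|\mathbb E\langle G,\Phi(S^1)-\Phi(\hat S)\rangle|\le C\eta. \tag{14}
$$

Take $G$ to be the constant vector $(1,\dots,1)/\sqrt m$. Then (9) and (14) give $\mathbb E[1-\psi(\hat S)]\le C\sqrt m\,\eta$. Since $\|h-\Phi\|^2\le1-\psi$, Cauchy–Schwarz removes the smoothing from (14):

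$$
|\mathbb E\langle G,h(S^1)-h(\hat S)\rangle|\le Cm^{1/4}\sqrt\eta .
$$

Now average over the scales, undo the freezing of $H$, and apply Lemma 6 to both the model and $\hat S$. For every symmetric $F$ with $\|F\|_2\le1$, we obtain

$$
|\mathbb E\langle F,\bar g-\bar y\rangle|=|\mathbb E\langle F,g-h(\hat S)\rangle|\le Cm^{1/4}\sqrt\eta .
$$

The function $\bar g-\bar y$ is itself symmetric, so this bounds its $L^2$ norm. Hence $\mathbb E\|\bar g-\bar y\|_1\le CD\sqrt\eta$.

It remains to count the rows.

| Use | Rows, at most |
|---|---|
| Freezing $H$ | $3$ |
| Scales | $2t$ |
| Centering and freezing chunks | $2t+1$ |
| Salient set and weight rule | $3t$ |
| The terms $\hat R_j$ and $\hat J_j$ | $4t$ |

The third line holds outside the pilot events discarded in A.4. The last line holds except with probability $1/t+\theta$, by Chebyshev's inequality. So the procedure needs at most $12t$ rows, except on an event of probability $C\eta$ that is independent of the prompt. On that event it stops and returns $c=0$ and $v=0$, which adds $C\eta$ to the error.

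The pilot has at most $12tb\le12\eta n$ demonstrations. For large $C_1$, this is at most $\epsilon n$, and the total error is at most $\epsilon$. ∎

### A.9 Proofs of Corollaries 2 and 3

Condition on the task and the test input. If $T$ has the order-free conditional law $F(z)$ and is as in Corollary 3, then

$$
\mathbb P(g(z)=T)=\mathbb E\langle F,\bar g\rangle,\qquad\mathbb P(\hat y=T)=\mathbb E\langle F,\bar y\rangle .
$$

The entries of $F$ lie in $[0,1]$, so (3) proves Corollary 3.

Similarly, $\mathbb P(g(z)=\hat y)=\mathbb E\langle\bar g,\bar y\rangle$ and $1-\mathrm{OS}(g)=\mathbb E\langle\bar g,\bar g\rangle$. By (3), these differ by at most $\epsilon$. For any order-free $T$, the pairs $(g(z),T)$ and $(g(z_\pi),T)$ have the same law. The triangle inequality then gives $\mathrm{OS}(g)\le2\,\mathbb P(g(z)\ne T)$.

Finally, draw $v(\zeta)$ once for each $\zeta\in\mathcal Z$. This preserves the law of $\hat y$ on prompts without repetitions. Fixing the best pilot and coins gives the deterministic pair in Corollary 2. ∎

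### A.10 Proofs of Propositions 4 and 5

Call the answers $0$ and $1$. Fix a distribution over pairs $(c,v)$, and let $\kappa(z)$ be the probability that the kernel regression answers $1$.

Suppose that $\tilde z,\tilde z'$ arise from $z,z'$ by exchanging their entries at some positions. Draw the $2n$ weights once, and move them along with the entries. The two pairs of scores then have the same sum. So the answers cannot be $1$ on both of $z,z'$ and $0$ on both of $\tilde z,\tilde z'$. Taking expectations,

$$
\kappa(z)+\kappa(z')-\kappa(\tilde z)-\kappa(\tilde z')\le1. \tag{15}
$$

*Proposition 4.* Take $\mathcal Z=\{0,1\}$ and $\mu(1)=1/n$. Let the model answer $1$ exactly when

$$
\sum_iz_i\Big(1-2\sum_{i-w<l<i}z_l\Big)>\frac12 .
$$

Write $\bar g_l$ and $\kappa_l$ for the probabilities of answering $1$ on a shuffled prompt with $l$ ones. Then $\bar g_0=0$ and $\bar g_1=1$. Two distinct random positions are less than $w$ apart with probability at least $(w-1)/n$, so $\bar g_2\le1-(w-1)/n$. By (15), $2\kappa_1-\kappa_0-\kappa_2\le1$. Therefore

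$$
|\bar g_0-\kappa_0|+2|\bar g_1-\kappa_1|+|\bar g_2-\kappa_2|\ge\frac{w-1}n .
$$

The counts $0,1,2$ have probabilities at least $\frac16,\frac13,\frac16$ respectively, which proves the bound. ∎

*Proposition 5.* Let the model answer $1$ exactly when $\sum_{i\ge2}1_{z_i\ne z_{i-1}}>\frac12$. This says that the prompt is not constant, a condition that does not depend on order. Take as tasks the two point masses and the uniform law on $\{0,1\}$. Without a pilot, $\kappa$ is the same for all three.

A uniform prompt and its complement can be exchanged into the two constant prompts. If the error is at most $e$ on each task, averaging (15) gives

$$
2(1-2^{1-n}-e)-2e\le1 .
$$

Hence $e\ge1/4-2^{-n}$. ∎
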